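# The critical growth rate of adaptive stepsizes in the steepest descent method for multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one convex objective, adaptive stepsizes without line search may grow geometrically and still converge. We show that this property is lost with two objectives, and we find the order of growth that remains admissible. Let the objectives be $\mu$-strongly convex with $L$-Lipschitz gradients, and put $\kappa=L/\mu$. We give a rule with growth factor $1+\varepsilon$ for which steepest descent converges linearly whenever $\varepsilon\le 1/(84\sqrt\kappa)$. Conversely, we consider a class of rules containing this one, the direct extension of the rule of Malitsky and Mishchenko, and the algorithm NSDMO4 of Hoai and Yen run with constant growth. For each rule in the class we construct two objectives in the plane, with $\kappa=O(\varepsilon^{-2})$, on which the method has an attracting cycle of noncritical points. If the numbers of objectives and variables may grow with the number of iterations, a barrier of the same order holds for every deterministic rule without line search whose stepsizes are at most $2/\mu$. We also determine all nonconvex problems covered by the analysis of Hoai and Yen, by proving that a continuous function on $\mathbb R^n$ which is convex or concave on each line is convex, concave or quadratic.

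*Keywords:* Multiobjective programming, steepest descent method, adaptive stepsize, periodic orbit, strong convexity, quacavex function

## 1. Introduction

Models in economics, engineering and multitask learning often involve several competing criteria. We study the unconstrained problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1.1}$$

where each $f_i$ is continuously differentiable. A point is *efficient* if no objective can be lowered without raising another. The steepest descent method of Fliege & Svaiter (2000) is

$$x^{k+1}=x^k+t_kd^k,\tag{1.2}$$

where $d^k=d(x^k)$ and $-d(x)$ is the element of least norm in $\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$. With Armijo backtracking it has the same rates as scalar gradient descent (Fliege et al., 2019).

Adaptive rules avoid backtracking by reading the stepsize from the observed curvature

$$\Lambda_k=\max_{i=1,\dots,m}\frac{\|\nabla f_i(x^{k+1})-\nabla f_i(x^k)\|}{\|x^{k+1}-x^k\|}.\tag{1.3}$$

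For $m=1$, Malitsky & Mishchenko (2020) introduced the rule AdGD,

$$t_1=\frac1{2\Lambda_0},\qquad t_{k+1}=\min\left\{\sqrt{1+t_k/t_{k-1}}\;t_k,\ \frac1{2\Lambda_k}\right\}.\tag{1.4}$$

They proved that it converges for every convex function that has a minimizer and a locally Lipschitz gradient. Its stepsizes grow geometrically, so a poor initial stepsize or a region of high curvature is soon forgotten. With (1.3), the rule makes sense for every $m$.

The multiobjective rules without line search for which we know a global convergence proof are more cautious. The stepsizes of De Santis et al. (2026), and those of the auto-conditioned steepest descent method of Jiang (2026), never increase. Hoai & Yen (2025), building on Hoai et al. (2024), do allow them to increase. Their algorithm NSDMO4 fixes $0<\eta_1<\eta_0<1$ and sets

$$t_{k+1}=\begin{cases}\eta_1/\Lambda_k&\text{if }t_k\Lambda_k>\eta_0,\\(1+\varepsilon_k)t_k&\text{otherwise.}\end{cases}\tag{1.5}$$

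Its analysis requires $\sum_k\varepsilon_k<\infty$, so that the total growth is bounded. The reported experiments, however, take $\varepsilon_k=1.2(\ln k)^4/k^{1.1}$, which exceeds $1$ from $k=5$ up to the iteration limit of $500$. The method is thus analyzed under bounded growth and run under geometric growth. This raises the question of how fast the stepsizes may really grow.

**Contributions:** In (i)–(iii), the objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, and $\kappa=L/\mu$.

(i) Growth by the factor $1+\varepsilon$ is safe for $\varepsilon\le1/(84\sqrt\kappa)$ and every $m$, provided that the step length obeys the same growth bound (Theorem 3.2). For the unmodified NSDMO4, summability can be replaced by $\varepsilon_k\to0$ (Proposition 3.3).

(ii) The order $\kappa^{-1/2}$ is sharp for every $m\ge2$ within the class of rules of Definition 2.2. Each such rule has an attracting cycle on a planar bi-objective problem with $\kappa=O(\varepsilon^{-2})$ (Theorem 4.1). In particular, **AdGD can fail with two strongly convex objectives, from an open set of initial data**.

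(iii) With many objectives, neither memory nor function values nor knowledge of $L$ and $\mu$ removes this barrier. Consider a deterministic rule without line search, with $t_k\le2/\mu$, whose complexity bound is independent of $m$ and $n$. On some problem it must spend $\Omega(\sqrt\kappa)$ consecutive iterations with $t_k\Lambda_k=O(\kappa^{-1/2})$ (Theorem 4.3).

(iv) The other special hypothesis of Hoai & Yen (2025) is a nonconvexity condition that they call *quacavex*, after the quadratic, concave and convex functions that satisfy it. We prove that no other function satisfies it, and we list all quacavex problems (Theorem 5.1 and Corollary 5.2).

We have not found these results in the literature. Section 2 collects the tools and defines the class of rules. Sections 3 and 4 treat growth below and above the critical rate, Section 5 treats quacavex problems, and Section 6 concludes.

## 2. Preliminaries

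We write $\Delta_m$ for the unit simplex and $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\Delta_m$. By the projection theorem, a vector $g\in\operatorname{conv}\{\nabla f_i(x)\}$ equals $-d(x)$ if and only if

$$\langle\nabla f_i(x),g\rangle\ge\|g\|^2,\qquad i=1,\dots,m.\tag{2.1}$$

The map $d$ is continuous, and $x$ is *Pareto critical* exactly when $d(x)=0$ (Fliege & Svaiter, 2000). Sections 2–4 use the following hypothesis.

**Assumption 1.** *Every $f_i$ is $\mu$-strongly convex, with $\mu>0$, and has an $L$-Lipschitz gradient.*

Critical points are then efficient. The method stops if $d^k=0$, so we consider only runs in which this does not happen. We put

$$s^k=x^{k+1}-x^k,\qquad y_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k),\qquad \ell_k=\|s^k\|,\qquad h_k=t_k\Lambda_k.$$

Note that $\mu\le\Lambda_k\le L$ and $h_k=\max_i\|y_i^k\|/\|d^k\|$. Progress is measured by the merit function of Tanabe et al. (2024),

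$$u(x)=\sup_{z\in\mathbb R^n}\min_i\,\bigl(f_i(x)-f_i(z)\bigr),\qquad u_k=u(x^k).$$

**Lemma 2.1.** *Under Assumption 1, the following hold for any positive stepsizes.*

*(a) $\|d^k\|^2/(2L)\le u_k\le\|d^k\|^2/(2\mu)$.*

*(b) $u_{k+1}\le u_k-\ell_k\|d^k\|+\Lambda_k\ell_k^2=u_k-(1-h_k)\ell_k\|d^k\|$.*

*(c) $\|d^{k+1}\|^2\le(1+h_k^2)\|d^k\|^2$. If $t_k\le2/L$, then $\|d^{k+1}\|\le\|d^k\|$.*

*Proof.* Choose $\lambda\in\Delta_m$ with $d^k=-\nabla f_\lambda(x^k)$.

(a) For the lower bound, take $z=x^k+d^k/L$ and use (2.1) with the descent lemma. For the upper bound, use $u_k\le f_\lambda(x^k)-\min f_\lambda$ and strong convexity.

(b) By convexity and (2.1),
$$f_i(x^{k+1})-f_i(x^k)\le\langle\nabla f_i(x^k)+y_i^k,s^k\rangle\le-\ell_k\|d^k\|+\Lambda_k\ell_k^2 .$$
This bound does not depend on $i$, so it passes to $u$.

(c) Let $y=\sum_i\lambda_iy_i^k$. Then
$$\|d^{k+1}\|^2\le\|\nabla f_\lambda(x^{k+1})\|^2=\|d^k\|^2+\|y\|^2-2\langle y,s^k\rangle/t_k .$$
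Both claims follow from $\|y\|\le h_k\|d^k\|$ and the cocoercivity inequality $\langle y,s^k\rangle\ge\|y\|^2/L$. □

The next definition prescribes a rule only when the last step was clearly too short or clearly too long. In all other situations the rule may behave arbitrarily.

**Definition 2.2.** Let $0<\varepsilon\le1$, $\eta>0$ and $H\ge1$. A stepsize rule is *$\varepsilon$-expanding with constants $\eta,H$* if there is a $C^1$ function $\rho:[0,1+2\varepsilon]\to[1,1+2\varepsilon]$, with $\rho(1)\ge1+\varepsilon$ and $0\le\rho'\le1/2$, such that:

(E1) $t_{k+1}=\rho(t_k/t_{k-1})\,t_k$ whenever $k\ge1$, $h_k\le1/H$, $t_k/t_{k-1}\le1+2\varepsilon$ and $\|d^{k+1}\|\le\|d^k\|$;

(E2) $t_{k+1}=\eta/\Lambda_k$ whenever $h_k\ge H$ and $\|d^{k+1}\|\le4\|d^k\|$.

**Example 2.3.** (i) AdGD is $2/5$-expanding, with $\rho(\theta)=\sqrt{1+\theta}$, $\eta=1/2$ and $H=4$.

(ii) NSDMO4 with $\varepsilon_k\equiv\varepsilon\le1$ is $\varepsilon$-expanding, with $\rho\equiv1+\varepsilon$, $\eta=\eta_1$ and $H=1/\eta_0$.

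## 3. The convergence of the steepest descent method below the critical growth rate

The following algorithm bounds the growth of the step length $\ell_k$ as well as that of the stepsize.

---

**Algorithm 3.1**

**Step 0.** Choose $x^0\in\mathbb R^n$, $t_0>0$ and $\varepsilon\in(0,1]$. Compute $d^0$ and set $k=0$.

**Step 1.** Set $x^{k+1}=x^k+t_kd^k$ and compute $d^{k+1}$. **If** $d^{k+1}=0$ **then** STOP.

**Step 2.** Set
$$t_{k+1}=\min\left\{(1+\varepsilon)t_k,\ \ (1+\varepsilon)t_k\frac{\|d^k\|}{\|d^{k+1}\|},\ \ \frac1{2\Lambda_k}\right\}.\tag{3.1}$$
Put $k:=k+1$ and return to **Step 1**.

---

This rule is $\varepsilon$-expanding with $\rho\equiv1+\varepsilon$, $\eta=1/2$ and $H=4$.

**Lemma 3.1.** *Under Assumption 1, Algorithm 3.1 has $t_k\ge t_{\min}:=\min\{t_0,1/(2L)\}$ for all $k$.*

*Proof.* We use induction. Only the middle term of (3.1) needs attention, and we bound it by Lemma 2.1(c). If $t_k\le2/L$, it is at least $t_k$. Otherwise it is at least $t_k/\sqrt{1+L^2t_k^2}\ge1/(2L)$. □

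**Theorem 3.2.** *Suppose that Assumption 1 holds and $\varepsilon\le1/(84\sqrt\kappa)$. Put $V_k=\sqrt{u_k}+7\sqrt L\,\ell_k$. Then Algorithm 3.1 satisfies*
$$V_k\le\left(1-\frac{\mu t_{\min}}{60}\right)^kV_0\qquad\text{for all }k\ge0 .$$
*The iterates converge to an efficient point $x^*$, with $\|x^k-x^*\|\le12V_k/\sqrt\mu$ and $\|d^k\|\le\sqrt{2L}\,V_k$.*

*Proof.* As in arguments of Łojasiewicz type, we compare the step length with the decrease of $\sqrt{u_k}$. We claim that
$$V_{k+1}\le V_k-\tfrac1{12}\sqrt\mu\,\ell_k.\tag{3.2}$$

Suppose first that $h_k\le3/4$. Lemma 2.1(a) and (b) give
$$\sqrt{u_k}-\sqrt{u_{k+1}}\ge\frac{u_k-u_{k+1}}{2\sqrt{u_k}}\ge\frac{\ell_k\|d^k\|}{8\sqrt{u_k}}\ge\frac{\sqrt{2\mu}}8\ell_k\ge\frac{\sqrt\mu}6\ell_k .$$
By (3.1), $\ell_{k+1}\le(1+\varepsilon)\ell_k$. So the second term of $V_k$ grows by at most $7\sqrt L\,\varepsilon\ell_k\le\sqrt\mu\,\ell_k/12$, and (3.2) follows.

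Suppose next that $h_k>3/4$. Lemma 2.1(b) gives $\sqrt{u_{k+1}}\le\sqrt{u_k}+\sqrt L\,\ell_k$. By (3.1) and Lemma 2.1(c),
$$\ell_{k+1}\le\frac{\|d^{k+1}\|}{2\Lambda_k}\le\frac{\sqrt{1+h_k^2}}{2h_k}\,\ell_k\le\frac56\ell_k .$$
Hence $V_{k+1}\le V_k-\sqrt L\,\ell_k/6$, which again implies (3.2).

By Lemma 2.1(a), Lemma 3.1 and $\sqrt\kappa\le\kappa\le1/(2\mu t_{\min})$,
$$V_k\le\sqrt\mu\,\ell_k\left(\frac1{\sqrt2\,\mu t_{\min}}+7\sqrt\kappa\right)\le\frac{5\sqrt\mu\,\ell_k}{\mu t_{\min}} .$$
Together with (3.2), this proves the rate. Summing (3.2) gives $\sum_{j\ge k}\ell_j\le12V_k/\sqrt\mu$, so the iterates converge with the stated bound. Finally, $\|d^k\|\le\sqrt{2Lu_k}\le\sqrt{2L}\,V_k$, so the limit is critical and therefore efficient. □

When $\kappa$ is unknown, one can let the growth factor tend to $1$. This works for NSDMO4 without any modification.

**Proposition 3.3.** *Under Assumption 1, NSDMO4 with $0\le\varepsilon_k\to0$ converges R-linearly to an efficient point. If moreover $\sum_k\varepsilon_k=\infty$, then*
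$$\limsup_{k\to\infty}\frac{\ln u_k}k\le-\frac{2\eta_1(1-\eta_0)\,\mu}{\limsup_k\Lambda_k}.$$

*Proof.* By (1.5), the stepsizes lie between $\underline t=\min\{t_0,\eta_1/L\}$ and $\bar t=\max\{t_0,(1+\sup_k\varepsilon_k)/\mu\}$. Call iteration $k$ a *cut* if $h_k>\eta_0$, and let $N_k$ be the number of cuts before $k$. Then
$$\underline t\le t_k\le t_0(\eta_1/\eta_0)^{N_k}\exp\Bigl(\sum_{j<k}\varepsilon_j\Bigr),$$
so $N_k=o(k)$.

By Lemma 2.1, a cut multiplies $u_k$ by at most $1+2L^2\bar t^{\,2}$. Any other iteration multiplies it by at most $\exp(-2\mu(1-\eta_0)t_k)$. Thus
$$\limsup_k k^{-1}\ln u_k\le-2\mu(1-\eta_0)\liminf_kt_k<0 .$$
Since $\ell_k\le\bar t\,\|d^k\|\le\bar t\sqrt{2Lu_k}$, the first claim follows.

If $\sum_k\varepsilon_k=\infty$, the bound $t_k\le\bar t$ forces infinitely many cuts. The stepsize does not decrease between cuts, so $\liminf_kt_k\ge\eta_1/\limsup_k\Lambda_k$. □

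The last bound depends neither on $t_0$ nor on the curvature met far from the limit.

## 4. The failure of the steepest descent method above the critical growth rate

In our main example, the iterates travel around a parallelogram. At two opposite corners, a long step overshoots into a region where one objective is much higher. The method then follows the gradient of the other objective, and the first one spends the height it has gained on the way back.

**Theorem 4.1.** *For all $\eta>0$ and $H\ge1$ there is a constant $C$ with the following property. For every $\varepsilon$-expanding rule with constants $\eta,H$, there are*

- *a problem (1.1) with $m=n=2$ that satisfies Assumption 1 with $\mu=1$ and $L\le C\varepsilon^{-2}$, and*
- *a nonempty open set of initial data $(x^0,t_0)$,*

*such that, from these data, the iterates converge to a periodic orbit and $\|d^k\|\ge1/2$ for all $k$.*

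*Proof.* Put $\nu=1/(2H)$ and $\beta=\sqrt{1-\nu^2}\ge\sqrt3/2$. Take unit vectors $e,e'\in\mathbb R^2$ with $\langle e,e'\rangle=\beta$, and write points as $x=pe+qe'$. The coordinate functions satisfy
$$\|\nabla p\|=\|\nabla q\|=1/\nu,\qquad \nu^2\nabla p=e-\beta e'.$$

We use a small constant $\sigma<\min\{1/20,\nu\}$, fixed in Part 4, and a large constant $\Gamma$, chosen after $\sigma$. Both depend only on $\eta$ and $H$. The symbol $o(1)$ refers to $\Gamma\to\infty$ and is uniform in $\varepsilon$ and $\rho$. Set
$$T=\sigma\varepsilon,\qquad\delta=T/400,\qquad G_0=\Gamma/\varepsilon .$$
For $G\in[G_0,2G_0]$ and numbers $a,b>0$ to be determined, define the affine functions
$$\phi_0=0,\quad\phi_1=\nu^2(p-a+\delta),\quad\phi_2=G(q-b)+3(p+1),\quad\phi_3=3(q-\delta)-8p/\sigma .$$
Their gradients $g_0,\dots,g_3$ do not depend on $a$ or $b$. Only $g_2$ depends on $G$, and $\|g_2\|=(1+o(1))G/\nu$.

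**Part 1: A periodic list of stepsizes.** For $0<\theta\le1$, let
$$\pi_j(\theta)=\theta\prod_{i=1}^j\rho^{\circ i}(\theta),\qquad j\ge0,$$
where $\rho^{\circ i}$ is the $i$-th iterate of $\rho$. If a stepsize $t$ is reduced to $\theta t$ and (E1) applies afterwards, the following stepsizes are $t\pi_0(\theta),t\pi_1(\theta),\dots$

The ratios $\pi_{j+1}/\pi_j$ lie in $[1,1+2\varepsilon]\subset[1,3]$, and they are at least $1+\varepsilon$ for $j\ge1$. Also $0\le(\rho^{\circ i})'\le2^{-i}$. Therefore
$$\frac{\pi_j-\pi_0}{2\varepsilon}\le\sum_{i<j}\pi_i\le\sum_{i\le j}\pi_i\le\frac{3\pi_j}\varepsilon,\qquad 1\le\frac{d\ln\pi_j}{d\ln\theta}\le1+\theta.\tag{4.1}$$

Given integers $n'$ and $n''$, define the following continuous functions of $G$:
$$\theta'=\frac{\eta\beta}{\|g_2-g_3+T\beta e'\|},\qquad T'=T\pi_{n'}(\theta'),\tag{4.2}$$
$$v=\beta(1-T)\prod_{j<n'}\bigl(1-T\pi_j(\theta')\bigr),\qquad\theta''=\frac{\eta v}{\|g_2-g_1+T've'\|}.\tag{4.3}$$
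They determine two lists of stepsizes,
$$\mathcal T_1=\bigl(T,\,T\pi_0(\theta'),\dots,T\pi_{n'}(\theta')\bigr),\qquad\mathcal T_0=\bigl(T'\pi_0(\theta''),\dots,T'\pi_{n''-1}(\theta'')\bigr).$$
We choose $n'$, $n''$ and $G$ so that
$$T'\pi_{n''}(\theta'')=T.\tag{4.4}$$

Let $n'$ be the largest index with $\pi_{n'}(\theta')\le1/20$ at $G=G_0$. This value of $\pi_{n'}$ exceeds $1/60$. By (4.1) and (4.2), replacing $G_0$ by $G$ multiplies $T'$ by $(1+o(1))G_0/G$. Hence, throughout $[G_0,2G_0]$,
$$T/125\le T'\le T/16,\qquad\sum_{t\in\mathcal T_1}t\le2\sigma,\qquad0.9\beta\le v\le\beta .$$

Let $n''$ be the smallest index with $T'\pi_{n''}(\theta'')\ge T$ at $G=G_0$. This value is less than $3T$. When $G_0$ is replaced by $2G_0$, the number $T'$ is multiplied by $1/2+o(1)$. The number $\theta''$ is multiplied by at most $(1/2+o(1))/0.9$, and by (4.1) so is $\pi_{n''}(\theta'')$. The product of these two factors is less than $1/3$. The intermediate value theorem now gives a value of $G$ satisfying (4.4), which we fix.

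All listed stepsizes are at most $T$, and (4.1) gives $\sigma/4\le\sum_{t\in\mathcal T_0}t\le3\sigma$.

**Part 2: The orbit and the objectives.** Put
$$r_j=\prod_{t\in\mathcal T_j}(1-t),\qquad a=1/r_0-1,\qquad b=\beta(1-r_1).$$
Then $\sigma/4\le a\le1/5$ and $b\le1/10$. Define
$$P_0=0,\quad P_1=ae,\quad P_2=ae+be',\quad P_3=be',\qquad c_0=(1+a)e,\quad c_1=ae+\beta e'.$$

The steps $x\mapsto x+t(c_0-x)$ with $t\in\mathcal T_0$ lead from $P_0$ to $P_1$. The steps $x\mapsto x+t(c_1-x)$ with $t\in\mathcal T_1$ lead from $P_1$ to $P_2$. Let $X_0$ and $X_1$ be the sets of points from which these two groups of steps start. For $x\in X_j$, $j=0,1$, we have $3/4\le\|c_j-x\|\le6/5$.

Let $R(x)=P_2-x$ be the reflection in the centre of the parallelogram, and put
$$X_2=R(X_0)\cup\{P_3\},\qquad X_3=R(X_1)\setminus\{P_3\}.$$
The step into $P_1$, the step out of $P_1$ and the step into $P_2$ have lengths at least $T/3$, $\beta T$ and $T'v$. Each of these is at least $2\delta$. This locates the four sets as in the second column below. The third column follows by substitution.

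| Set | Location | Values |
|---|---|---|
| $X_0$ | $q=0,\ 0\le p\le a-2\delta$ | $\phi_1\le-\nu^2\delta,\ \ \phi_3\le-3\delta$ |
| $X_1$ | $p=a,\ 0\le q\le b-2\delta$ | $\phi_1=\nu^2\delta,\ \ \phi_3<0$ |
| $X_2$ | $q=b,\ 0\le p\le a$ | $\phi_2\ge3,\ \ \phi_1\le1,\ \ \phi_3\le1$ |
| $X_3$ | $p=0,\ 2\delta\le q\le b-2\delta$ | $\phi_3\ge3\delta,\ \ \phi_1<0$ |

Since $G\delta\ge\Gamma\sigma/400$, for large $\Gamma$ we also have $\phi_2\le4-2G\delta\le-1$ on $X_0\cup X_1\cup X_3$.

Now let $x\in X_j$ and $i\ne j$. If $2\in\{i,j\}$, then $\phi_j(x)-\phi_i(x)\ge1$ and $\|g_j-g_i\|=O(1/\varepsilon)$. Otherwise $\phi_j(x)-\phi_i(x)\ge\nu^2\sigma\varepsilon/400$ and $\|g_j-g_i\|=O(1)$. Here the implied constants depend on $H$, $\sigma$ and $\Gamma$. Consequently there is $L'=O(\varepsilon^{-2})$ such that
$$\phi_j(x)-\phi_i(x)>\frac{\|g_j-g_i\|^2}{2L'}\qquad(x\in X_j,\ i\ne j).\tag{4.5}$$

We smooth the maximum of the $\phi_j$, in the manner of smooth convex interpolation (Taylor et al., 2017). Put $\tilde\phi_j=\phi_j+\|g_j\|^2/(2L')$ and consider the Moreau envelope
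$$\psi(x)=\min_z\Bigl\{\max_j\tilde\phi_j(z)+\tfrac{L'}2\|z-x\|^2\Bigr\}.$$
It is convex and has an $L'$-Lipschitz gradient. At $z=x-g_j/L'$ we have
$$\tilde\phi_j(z)-\tilde\phi_i(z)=\phi_j(x)-\phi_i(x)-\frac{\|g_j-g_i\|^2}{2L'}.$$
By (4.5), this $z$ is the minimizer for all $x$ near $X_j$. So $\nabla\psi=g_j$ on a neighbourhood of $X_j$. The objectives are
$$f_1(x)=\tfrac12\|x-c_0\|^2+\psi(x),\qquad f_2(x)=f_1(R(x)).$$
They satisfy Assumption 1 with $\mu=1$ and $L=L'+1$.

**Part 3: The method follows the orbit.** We have $\nabla f_1(x)=x-c_0$ near $X_0$ and $\nabla f_1(x)=x-c_1$ near $X_1$.

At $x\in R(X_0)$ it follows that $\nabla f_2(x)=we$ with $0<w\le6/5$, while $\langle\nabla f_1(x),e\rangle\ge3-6/5>w$. At $x\in R(X_1)$ the same holds with $e'$ in place of $e$, because $\langle g_3,e'\rangle=3$ and $\langle g_2,e'\rangle=G\ge3$. By (2.1), $d=-\nabla f_2$ near these points. By symmetry, $d=-\nabla f_1$ near $X_0\cup X_1$.

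Start from $x^0=P_1$ with $t_0=T$, and follow the half period up to $P_3$. In all steps but three we have $y_1^k=y_2^k=s^k$. In those steps $h_k=t_k<1/H$ and $\|d^k\|$ strictly decreases, so (E1) applies. The three exceptions are as follows.

- In the step out of $P_1$, $y_1^k=s^k$ and $y_2^k=s^k+g_2-g_3$. For large $\Gamma$, (E2) applies and multiplies the stepsize by $\eta/h_k=\theta'$.
- In the step into $P_2$, $y_1^k=s^k+g_2-g_1$ and $y_2^k=s^k+g_3$. For large $\Gamma$, the first vector is the longer one, and (E2) multiplies the stepsize by $\theta''$.
- In the step into $P_3$, $y_1^k=s^k$ and $y_2^k=s^k-g_1$. Since $\|g_1\|=\nu$ and $\|d^k\|>1$, we have $h_k\le\nu+T<1/H$. Also $\|d^{k+1}\|=\beta<\|d^k\|$, so (E1) applies.

The rule therefore produces $\mathcal T_1$ and then $\mathcal T_0$. By (4.4), it reaches $P_3=R(P_1)$ with stepsize $T$. The next step is governed by (E2), which does not involve earlier stepsizes. By symmetry, the orbit is periodic.

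**Part 4: The orbit is attracting.** The inequalities that selected the directions and the cases in Part 3 are strict. So the same choices occur for all $(x,t)$ near $(P_1,T)$. Half a period followed by $R$ defines a $C^1$ map of $(x,\ln t)$ with a fixed point. We compute its derivative there.

Let $(\dot x,\xi)$ be a variation of $(x,\ln t)$. Put $\zeta=\langle e',\dot x\rangle/\beta$, so that $\ln\|c_1-x\|$ varies by $-\zeta$. Let $\alpha_0$, $\alpha_1$, $\alpha_2$ be the sums of $t/(1-t)$ over the first entry, the middle entries and the last entry of $\mathcal T_1$. Let $\alpha_3$ be the corresponding sum over $\mathcal T_0$. Finally, put $r=r_0r_1$.

The denominators in (4.2) and (4.3) have order $G$, and their variations are bounded. Moreover $\theta',\theta''=O(1/G)$. By (4.1), the following statements therefore hold up to linear forms with coefficients $O(1/G)$, uniformly in $\varepsilon$ and in the position within each list:

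- the logarithms of the entries of $\mathcal T_1$ after the first vary by $\chi:=\xi-\zeta$;
- $\ln v$ varies by $-\omega$, where $\omega:=\zeta+\alpha_0\xi+\alpha_1\chi=(1+\alpha_0)\zeta+(\alpha_0+\alpha_1)\chi$;
- the logarithms of the entries of $\mathcal T_0$, and of the stepsize that follows them, vary by $\xi':=\chi-\omega$.

The steps in $\mathcal T_j$ compose to $x\mapsto c_j+r_j(x-c_j)$. Up to the same error, the new point varies by
$$\dot x'=-r\Bigl(\dot x+\bigl(\alpha_0\xi+(\alpha_1+\alpha_2)\chi\bigr)\beta e'\Bigr)+\alpha_3\xi'e .$$

Let $J$ be the linear map $(\dot x,\xi)\mapsto(\dot x',\xi')$ given by these formulas. On the line $\zeta=\xi=0$ it has the eigenvalue $-r$. Since $\langle e,e'\rangle=\beta$, it acts on the remaining coordinates $(\zeta,\chi)$ by
$$\zeta'=-(r+\alpha_3)\omega+(\alpha_3-r\alpha_2)\chi,\qquad\chi'=(1-\alpha_3+r\alpha_2)\chi-(1-\alpha_3-r)\omega .$$

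With absolute implied constants, each $\alpha_j$ is $O(\sigma)$ and $r=1-\sum_j\alpha_j+O(\sigma^2)$. The off-diagonal entries of this $2\times2$ system are thus $O(\sigma)$, and its diagonal entries are
$$-1+\alpha_1+\alpha_2+O(\sigma^2)\qquad\text{and}\qquad1-\alpha_3+\alpha_2+O(\sigma^2).$$
As the diagonal entries differ by about $2$, the eigenvalues have the same expansions.

Part 1 and (4.1) give, for large $\Gamma$,
$$\alpha_1\ge\frac{T'-T\theta'}{2\varepsilon}\ge\frac\sigma{500},\qquad\alpha_3-\alpha_2\ge\frac\sigma4-\frac\sigma8,\qquad r\le\frac1{1+\sigma/4}.$$
We fix $\sigma$ so small that the spectral radius of $J$ is at most $1-\sigma/1000$.

The true derivative is $J+O(1/G)$, and the spectral radius is uniformly continuous on bounded sets of matrices. For large $\Gamma$, the true derivative therefore has spectral radius less than $1$. The map is then a contraction near its fixed point in a suitable norm. Since $\|d\|\ge3/4$ on the periodic orbit, nearby orbits keep $\|d^k\|\ge1/2$. □

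Repeating an objective changes neither $d$ nor $\Lambda_k$. Theorems 3.2 and 4.1 thus give the following threshold.

**Corollary 4.2.** *Let $m\ge2$ and $\kappa\ge1$, and consider all problems that satisfy Assumption 1 with $L/\mu\le\kappa$.*

*(i) If $\varepsilon\le1/(84\sqrt\kappa)$, some $\varepsilon$-expanding rule with constants $1/2,4$ converges on all of them.*

*(ii) If $\varepsilon\ge\sqrt{C/\kappa}$, where $C=C(\eta,H)$ is as in Theorem 4.1, no $\varepsilon$-expanding rule with constants $\eta,H$ converges on all of them.*

For $m=1$ there is no such threshold, since AdGD is $2/5$-expanding and converges for every $\kappa$.

We now drop the form of the rule and allow many objectives. The construction opens a new coordinate after each long step, an idea used for scalar gradient descent by Ma & Chen (2026). Here the additional objectives prevent an overshoot from being undone.

**Theorem 4.3.** *Let $\kappa\ge196$, $T=7/\sqrt\kappa$ and $N\ge1$. Consider any deterministic rule that chooses $t_k\in(0,2]$ from $\kappa$, $N$, and the points, objective values and gradients seen up to iteration $k$. There is a problem with $n=N+1$ and $m=N+2$, satisfying Assumption 1 with $\mu=1$ and $L=\kappa$, such that from $x^0=0$ at least one of the following occurs.*

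*(a) $\|d^k\|\ge\|d^0\|/2$ for all $k\le N$.*

*(b) There is a block of consecutive iterations with $\Lambda_k=1$ and $t_k<T$ whose stepsizes sum to more than $1/2$. This block has more than $\sqrt\kappa/14$ iterations.*

*Suppose in addition that $t_{k+1}\ge(1+\varepsilon)t_k$ whenever $h_k\le1/H$, where $0<\varepsilon\le1$. Then (a) holds as soon as $\sqrt\kappa\ge\max\{7H,28/\varepsilon\}$.*

*Proof.* Put $\gamma=T/6$ and $M=n(1+1/\gamma)$. Let $\psi$ be the convex function with $\psi(0)=0$ and
$$\psi'(w)=\gamma^{-1}\min\{1,\max\{0,w/\gamma\}\}.$$
The objectives will be $f_i=f-Mx_i$ for $i\le n$ and $f_{n+1}=f$, where
$$f(x)=\tfrac12\|x\|^2-x_1+\sum_{i<j}\psi(x_i-b_i-\gamma x_{i+1}).\tag{4.6}$$
The index $j\le n$ and the numbers $b_i$ are chosen while the rule runs. For any such choice, the objectives are $1$-strongly convex, and their gradients have Lipschitz constant at most $1+(1+1/\gamma)^2\le49/T^2=\kappa$.

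We begin with $j=1$. In *phase $j$* the current iterate satisfies
$$b_i+3\gamma\le x_i\le2\ \ (i<j),\qquad0\le x_j\le1/2,\qquad x_i=0\ \ (i>j).$$
All arguments of $\psi$ in (4.6) are then at least $\gamma$. Hence
$$\partial_if=x_i-1+1/\gamma\in(0,M/n]\ \ (i<j),\qquad\partial_jf=x_j-1,\qquad\partial_if=0\ \ (i>j).$$
Give the weight $\partial_if/M$ to $f_i$ for each $i<j$, and the remaining weight to $f_{n+1}$. The resulting convex combination of the gradients is $(x_j-1)e_j$, and it satisfies (2.1). So $d=(1-x_j)e_j$. In particular $\|d^0\|=1$, and $\|d\|\ge1/2$ in every phase.

Suppose that the rule chooses $t_k\ge T$. We set $b_j=x_j^k$ and add the term with index $j$ to (4.6). This term and its gradient vanish at $x^0,\dots,x^k$, so nothing that the rule has seen is altered. Since $b_j+3\gamma=b_j+T/2\le x_j^{k+1}\le2$, phase $j+1$ begins.

Suppose instead that $t_k<T$. We leave $f$ unchanged. The arguments of $\psi$ remain at least $\gamma$, so every gradient changes by $s^k$ and $\Lambda_k=1$. If $x_j^{k+1}\le1/2$, the phase continues. Otherwise we end the construction. In that case (b) holds, because $x_j^{k+1}$ is at most the sum of the stepsizes used in phase $j$.

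If the construction lasts for $N$ steps, then (a) holds.

Under the additional hypothesis we have $T\le\min\{1/H,\varepsilon/4\}$. The stepsizes of a block as in (b) would grow by at least the factor $1+\varepsilon$ and stay below $T$. Their sum would be at most $T(1+\varepsilon)/\varepsilon\le1/2$, so (b) is impossible. □

**Remark 4.4.** A complexity bound independent of $m$ and $n$ excludes (a) for large $N$. A rule with such a bound must therefore accept the delay in (b), although the observed curvature is as small as it can be. Algorithm 3.1, with $\varepsilon=1/(84\sqrt\kappa)$ and $t_0=1/(2L)$, matches this delay up to a logarithm. Indeed, $\Lambda_k=\mu$ forces $y_i^k=\mu s^k$, so $\|d^k\|$ decreases along such a block. The stepsize then grows by the factor $1+\varepsilon$, and the block has $O(\sqrt\kappa\ln\kappa)$ iterations. For AdGD with $m=1$ and the same $t_0$, such a block has only $O(\ln\kappa)$ iterations.

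## 5. The exact class of quacavex multiobjective optimization problems

We now drop Assumption 1. Hoai & Yen (2025) analyze nonconvex problems under the following condition, whose scalar version appears in Hoai et al. (2024).

**Assumption 2.** *For all $x,z\in\mathbb R^n$ and $\lambda\in\Delta_m$, the function $g(t)=\langle\nabla f_\lambda(x+t(z-x)),z-x\rangle$ is quasiconvex on $[0,1]$.*

Exchanging $x$ and $z$ turns $g(t)$ into $-g(1-t)$. So $g$ is also quasiconcave, and hence monotone. Assumption 2 therefore says exactly that each $f_\lambda$ is convex or concave on each line.

For smooth functions, the next theorem is related to the Maschke–Pick–Berwald characterization of quadrics (see Nomizu & Sasaki, 1994). Our proof uses no derivatives and borrows from the classical theory of doubly ruled surfaces. By *quadratic* we mean a polynomial of degree at most two.

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous, and convex or concave on each line. Then $f$ is convex, concave or quadratic.*

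*Proof.* Call a line *flat* if $f$ is affine on it. Call any other line *positive* or *negative* according as $f$ is convex or concave on it. Both of these properties are detected by a strict midpoint inequality, so they persist under small perturbations of the line. Assume that $f$ is neither convex nor concave. Then lines of both signs exist.

We use the following fact twice.

(P) *If $f$ is a polynomial of degree at most $r$ on all lines that pass near $x$ and have direction near $w\ne0$, then $f$ is a polynomial of degree at most $r$ near $x$.*

To see this, take a basis of such directions. Lagrange interpolation in each coordinate shows that $f$ is a polynomial near $x$. Its directional derivative of order $r+1$ vanishes for an open set of directions, and hence for all directions.

**Part 1: Some point lies on lines of both signs.** The unions $\Omega_+$ and $\Omega_-$ of the positive and of the negative lines are open. If they were disjoint, every line meeting both would be flat. By (P), $f$ would be locally affine on $\Omega_+$, and hence affine on a positive line. This is absurd, so there is a point $o\in\Omega_+\cap\Omega_-$.

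**Part 2: The case $n=2$.** Take a positive and a negative line through $o$. Let $U$ be an open disc around $o$ such that their parallels through any point of $U$ keep their signs. The two directions divide the circle of unoriented directions into two open arcs $I$ and $I'$. By connectedness, each point of $U$ lies on a flat line with direction in $I$ and on one with direction in $I'$. Call such flat lines $I$-lines and $I'$-lines. Every $I$-line meets every $I'$-line.

*Claim A: $f$ is not affine on any open disc $D\subset U$.*

Otherwise, after subtracting an affine function, $f=0$ on $D$. A convex or concave function of one variable that vanishes on an interval does not change sign. The positive and negative lines through a point of $D$ therefore show that $f$ takes both signs. Moreover, if $z\in D$ and $f(x)\ne0$, then $f(2x-z)$ is nonzero and has the sign of $f(x)$.

Suppose that a point $w$ lies in the closures of both $\{f>0\}$ and $\{f<0\}$. Let $z_0$ be the centre of $D$. For every $x$ near $w$, we can write $2w-z_0=2x-z$ with $z\in D$. Then $f(2w-z_0)$ would have both signs. So the two closures are disjoint.

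A segment from $\{f>0\}$ to $\{f<0\}$ must therefore contain an interval on which $f=0$. But $f$ changes sign on this segment, a contradiction.

*Claim B: All $I$-lines are parallel, and so are all $I'$-lines.*

Suppose that two $I$-lines cross at $w$. After subtracting an affine function, $f$ vanishes on both. It then vanishes on every $I'$-line that misses $w$. By Claim A, $f$ has no zero on some open disc $D\subset U$. So for each $x\in D$, the line through $x$ and $w$ is an $I'$-line.

An $I$-line $l$ through a point of $D$ consequently misses $w$. Let $A$ be the affine function that agrees with $f$ on $l$ and at $w$. For $x\in D$, the line through $x$ and $w$ is flat and meets $l$, so $f(x)=A(x)$. This contradicts Claim A. The same argument applies to $I'$-lines.

By Claim B, there are affine coordinates $(p,q)$ centred at $o$ in which all horizontal and vertical lines meeting $U$ are flat. Near $o$, the function $f$ therefore equals $\alpha pq$ plus an affine function, and $\alpha\ne0$ by Claim A. This formula extends along the vertical flat lines to a strip $|p|<\delta$.

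Every line of finite nonzero slope crosses this strip, so its sign is the sign of $\alpha$ times its slope. Each horizontal or vertical line in the plane is thus a limit of lines of both signs, and so it is flat. Hence $f$ is affine in each variable on the whole plane, and it is quadratic.

**Part 3: General $n$.** Let $w_+$ and $w_-$ be the directions of a positive and a negative line through $o$. For $x$ near $o$ and $w$ near $w_+$, Part 2 applies to the plane $x+\operatorname{span}\{w,w_-\}$. By (P), $f$ agrees near $o$ with a quadratic function $Q$. The Hessian form $B$ of $Q$ satisfies $B(w_+)>0>B(w_-)$.

If $B(w)\ne0$, the line $o+\mathbb Rw$ is positive or negative. It spans a plane with a line of the opposite sign through $o$. By Part 2, $f$ is quadratic on $o+\mathbb Rw$ and therefore equals $Q$ there. The union of these lines is dense, so $f=Q$. □

**Corollary 5.2.** *Problem (1.1) satisfies Assumption 2 if and only if one of the following holds:*

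*(i) all objectives are convex;*

*(ii) all objectives are concave;*

*(iii) all objectives are quadratic;*

*(iv) up to affine functions, all objectives are real multiples of one convex function.*

*In particular, a single objective that satisfies Assumption 2 and is bounded below is convex.*

*Proof.* In each of the four cases, every $f_\lambda$ is convex or concave on each line.

Conversely, suppose that Assumption 2 holds and that, say, $f_1$ is not quadratic. For $\lambda\in\Delta_m$, the function $(1-s)f_\lambda+sf_1$ is quadratic for at most one $s\in[0,1]$. Applying Theorem 5.1 and letting $s\to0$, we find that every $f_\lambda$ is convex or concave.

If (i) and (ii) fail, there are a non-affine convex objective $f_i$ and a non-affine concave objective $f_j$. For any such pair, the segment from $f_i$ to $f_j$ is covered by the two closed sets of its convex and its concave members. It therefore contains an affine function. So $f_j$ is a negative multiple of $f_i$ up to an affine function, which gives (iv).

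Finally, a concave or quadratic function that is bounded below on $\mathbb R^n$ is convex. □

## 6. Conclusions

For smooth strongly convex problems with at least two objectives, the largest admissible growth factor of an expanding stepsize rule is $1+\Theta(\kappa^{-1/2})$. Faster growth produces attracting cycles in the plane, so the convergence theorem for AdGD does not extend to multiobjective steepest descent. Some restriction on growth in the analysis of Hoai & Yen (2025) is therefore necessary, although $\varepsilon_k\to0$ suffices in the strongly convex case. Their quacavex condition covers precisely the four families of Corollary 5.2.

Two questions remain open here. We have not determined the exact threshold of NSDMO4 itself under constant growth, because the proof of Theorem 3.2 uses the bound on the step length. We also do not know whether Theorem 4.3 holds with a fixed number of objectives.
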